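# Global Convergence of Particle-based Flow Matching for Nonconvex Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle-based flow matching (FM) computes first-order mean-field games (MFGs) by alternating local descent on trajectories with regression onto a velocity field. When the costs are nonconvex, local descent can stop at a stationary point that is not a Nash equilibrium. We prove that slightly noisy FM removes every such point if the congestion cost satisfies $f(0+)=-\infty$, as the entropic cost does. At an equilibrium, the FM loss with noise level $\sigma$ is $O(\sigma^2)$. At every other stationary point its ratio to $\sigma^2$ diverges, and FM lowers the energy. Consequently, a safeguarded version of the scheme converges from any finite-energy initialization in every Lasry–Lions monotone game of this class, potential or not. In potential games without monotonicity, all limit points are equilibria. We assume no convexity in the state and no regularity of the initial distribution or the velocity field. The condition $f(0+)=-\infty$ is also necessary. The results hold on the torus, in every dimension and on every uniform time grid.

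## 1 Introduction

Mean-field games (MFGs) [2, 3] describe a continuum of players who interact through their distribution. In a mean-field Nash equilibrium (MFNE), almost every player follows a *globally* optimal trajectory for the costs that the population generates. Fictitious play finds equilibria of potential games and of Lasry–Lions monotone games. Each of its iterations, however, requires a global best response, which is out of reach in high dimensions.

Yu, Lee, Xie and Cheng [1] proposed replacing the best response by two cheaper operations. The first is a local descent step on particle trajectories. The second is a flow matching (FM) step, which fits a velocity field to the trajectories and resamples them. For costs independent of the population, they proved approximate stationarity, assuming Lipschitz velocity fields, and linear convergence under strong convexity. They left open how descent leads to an equilibrium in a general MFG.

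The main obstacle is that small displacements of trajectories only test the Euler–Lagrange equation. Monotonicity makes the equilibrium unique, but it does not exclude other solutions of that equation. If the scheme is to have the range of fictitious play, FM must remove these solutions.

In this work, we show that FM does so once a small Gaussian noise is added to the trajectories, and we determine for which congestion costs this is true. Noise of size $\sigma$ raises the energy by $O(\sigma^2)$, and regression then lowers it by half the FM loss. We prove that a stationary point that is not an equilibrium has so many nearly colliding trajectories that the second effect dominates.

Our contributions are the following.

1. **A characterization of equilibria.** If the congestion cost satisfies $f(0+)=-\infty$, a stationary point is an MFNE exactly when its FM loss is $O(\sigma^2)$ (Theorem 4.3). The nonlocal coupling need be neither monotone nor potential.
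2. **Global convergence.** Particle descent with safeguarded noisy FM converges to the MFNE in monotone games, and to the set of MFNEs in potential games (Theorem 4.5). With a small entropic term, it also approximates equilibria of continuous-time games without congestion (Corollary 4.6).
3. **Sharpness.** Global convergence fails for every congestion cost with $f(0+)>-\infty$. Even for $f=\log$, there is a spurious stationary point that neither noise-free regression nor small noise alone improves (Proposition 4.7).

We work with population distributions on the torus and, like the algorithm of [1], on a time grid. Section 3.3 lists the changes that we make to that algorithm.

### 1.1 Related works

**Fictitious play and global convergence.** Convergence of fictitious play was proved for potential MFGs in [4] and for monotone first-order MFGs in [5]. Rates appear in [6, 7]. These results rely on global best responses. The globally convergent flow of [9] uses a spatial mesh. The averaging argument in our Appendix A.7 follows the gap-function method of [5, 8]. The new point is that local steps can track the best response.

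**Particle methods for MFGs.** Mészáros and Osborne [10] analyze a particle method under displacement monotonicity, a convexity condition along particle displacements. Mean-field Langevin dynamics converges globally for convex potentials [12], but on trajectories it requires the entropy of the whole path law, which changes the equilibrium. In monotone games it converges locally [13] and can oscillate [14].

The closest precedent for Theorem 4.3 is due to Liu and Wang [11, Remarks 1 and 2]. They argue formally that, in a convex potential game, a stationary flow of smooth diffeomorphisms with positive density is globally optimal. This is a form of the classical theory of fields of extremals. Limits of an algorithm need not be such flows, and we replace that hypothesis by a bound that the algorithm itself enforces. The condition $f(0+)=-\infty$ is familiar from the regularity theory of first-order MFGs [15].

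**Flow matching and optimality.** The fact that FM preserves marginals and reduces kinetic energy is due to [16], and noisy interpolants are developed in [17]. Hertrich, Chambolle and Delon [18] show that zero FM loss does not imply optimal transport, and they use noise to make the flow well defined. Chambolle and Hertrich [19] show that the noise-free loss is not lower semicontinuous. They obtain optimal limits of reflow using minibatch transport, gradient velocities and support conditions. Our passage from a nonlocal energy bound to bounded variation is in the spirit of [20].

### 1.2 Notations

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. We identify functions on $\mathbb T$ with periodic functions, and absolutely continuous measures with their densities. For $m$-tuples of functions and measures, we write $\langle V,\rho\rangle=\sum_j\int V_j\,d\rho_j$ and $d_1(\rho,\rho')=\sum_jW_1(\rho_j,\rho_j')$. The periodization of the density of $N(0,s^2I)$ is $g_s$. Convergence of measures is weak unless stated otherwise.

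## 2 Preliminaries

### 2.1 Trajectories on a time grid

Fix $m\ge1$, $h=1/m$, $t_j=jh$, and any probability measure $\mu$ on $\mathbb T$. A polygonal path is given by a starting point $X_0$ and velocities $w_1,\dots,w_m\in\mathbb R^d$. Its nodes are $X_j=X_{j-1}+hw_j$, and $X(t)$ is its position at time $t$. We set $w_{m+1}=0$.

A path is *reduced* if $hw_j\in[-\frac12,\frac12]^d$ for all $j$. Any path can be reduced without changing its nodes or increasing any $|w_j|$. Let $\mathcal C$ be the convex compact set of laws of reduced paths with $X_0\sim\mu$. For a path law $\eta$, let $\rho(\eta)=(\rho_1,\dots,\rho_m)$ be the laws of $X_1,\dots,X_m$, and let
$$K(\eta)=\mathbb E\sum_j\frac h2|w_j|^2 .$$

### 2.2 Mean-field games with congestion

Given the population $\rho$, a path has cost
$$I_\rho=\sum_{j=1}^m\Big(\frac h2|w_j|^2+p_j(X_j)\Big),\qquad p_j(x)=c_jf(\rho_j(x))+V_j[\rho](x),\tag{1}$$
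where $c_j>0$. Put $U(s)=\int_0^sf$ and $P(s)=sf(s)-U(s)$, with $P(0)=0$. We assume the following throughout.

**(A1)** The function $f\in C^1(0,\infty)$ is integrable at $0$, with $f'>0$, $f(\infty)=\infty$ and
$$s|f(s)|+s^2f'(s)\le C(1+|U(s)|).$$
We set $f(0)=f(0+)$.

**(A2)** The quantities $|V_j[\rho]|$, $|\nabla V_j[\rho]|$ and $\operatorname{Lip}(\nabla V_j[\rho])$ are at most $L$, and $\|V_j[\rho]-V_j[\rho']\|_{C^1}\le L\,d_1(\rho,\rho')$.

Examples of (A1) are $\log s$, $s^q$ and $\log s+s^q$, with $q>0$. The choice $m=1$, $f=\log$, $V_1=-c_1\log\nu$ gives the transport problem with Kullback–Leibler terminal cost studied in [1], for any smooth positive target $\nu$.

**Definition 2.1.** A law $\eta\in\mathcal C$ with marginals $\rho$ is an *MFNE* if each $\rho_j$ has a density for which $f(\rho_j)$ is finite and continuous, and $\eta$-almost every path minimizes $I_\rho$ among all polygonal paths with the same starting point.

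The game is *monotone* if $\langle V[\rho]-V[\rho'],\rho-\rho'\rangle\ge0$ for all $\rho,\rho'$. It is *potential* if some functional $\mathcal V$ satisfies
$$\mathcal V(\rho')-\mathcal V(\rho)=\int_0^1\langle V[\rho+\theta(\rho'-\rho)],\rho'-\rho\rangle\,d\theta.\tag{2}$$
The energy of a potential game is
$$J(\eta)=K(\eta)+\sum_jc_j\,\mathcal U(\rho_j)+\mathcal V(\rho),\qquad \mathcal U(\rho_j)=\int U(\rho_j)\,dx,$$
with $\mathcal U=+\infty$ on measures without a density. Since $U$ is convex and superlinear, $\mathcal U$ and $J$ are lower semicontinuous.

In any game, freezing $V$ at a population $\bar\rho$ gives a potential game with $\mathcal V(\rho)=\langle V[\bar\rho],\rho\rangle$. We write $J(\cdot\,;\bar\rho)$ for this *frozen energy*. It is convex under mixtures of path laws, but in general not under displacements of particles.

**Lemma 2.2.** An MFNE $\eta$ with marginals $\rho$ minimizes $J(\cdot\,;\rho)$ over $\mathcal C$.

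*Proof.* Whenever the $f(\rho_j)$ are finite and continuous, convexity of $U$ gives, for every path law $\eta'$,
$$J(\eta';\rho)-J(\eta;\rho)\ge\mathbb E_{\eta'}I_\rho-\mathbb E_\eta I_\rho.\tag{3}$$
At an MFNE the right side is nonnegative for $\eta'\in\mathcal C$. ∎

## 3 Method

In this section, $J$ is the energy of a potential game, possibly a frozen one.

### 3.1 Particle update

Let $H=H^k(\mathbb T;\mathbb R^d)^m$ with $k>d/2+1$. Scale its norm so that $\|\xi_j\|_{C^1}\le\|\xi\|/(2d)$ for $\xi\in H$, and set $\xi_0=0$. Let $\eta_\xi$ be the law obtained by moving each node to $X_j+\xi_j(X_j)$, with velocities $w_j+(\xi_j(X_j)-\xi_{j-1}(X_{j-1}))/h$.

For $\eta\in\mathcal C$ of finite energy, define
$$DJ(\eta)[\xi]=\sum_j\Big(\mathbb E\big[(w_j-w_{j+1}+\nabla V_j[\rho](X_j))\cdot\xi_j(X_j)\big]-c_j\int P(\rho_j)\operatorname{div}\xi_j\,dx\Big).\tag{4}$$
Let $\operatorname{res}_J(\eta)$ be its norm in $H^*$. Formula (4) also makes sense in non-potential games. We call $\eta$ *stationary* if every $\mathcal U(\rho_j)$ is finite and (4) vanishes for all $\xi$.

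For smooth positive densities, (4) equals $\sum_j\mathbb E[(w_j-w_{j+1}+\nabla p_j(X_j))\cdot\xi_j(X_j)]$. Thus $\operatorname{res}_J$ is at most a constant times the Euler–Lagrange residual monitored in [1].

**Lemma 3.1.** There is a constant $C$ such that, with $a=C(1+|J(\eta)|)$, we have $\operatorname{res}_J(\eta)\le a$ and
$$|J(\eta_\xi)-J(\eta)-DJ(\eta)[\xi]|\le\tfrac a2\|\xi\|^2\qquad\text{for }\|\xi\|\le1 .$$

If $\zeta\in H$ represents $DJ(\eta)$, the explicit step $\xi=-\zeta/a$, followed by reduction, therefore lowers $J$ by at least $\operatorname{res}_J(\eta)^2/(2a)$. For $f=\log$ we have $P(s)=s$. The direction $\zeta$ is then an average over particles, as in Stein variational gradient descent [21].

### 3.2 Noisy flow matching

Let $Z\sim N(0,I)$ be independent of the path, and put $Y(t)=X(t)+\sigma tZ\in\mathbb T$. The FM loss is
$$\mathcal L_\sigma(\eta)=\min_v\int_0^1\mathbb E\big|v(Y(t),t)-\dot Y(t)\big|^2dt,\tag{5}$$
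where $v$ ranges over Borel vector fields.

For $\sigma>0$, solve the ODE of the minimizing field backward from a sample of $Y(1)$. Let $\mathcal R_\sigma\eta$ be the law of the reduced polygon through the resulting positions at times $t_0,\dots,t_m$.

**Lemma 3.2.** Let $\Lambda=d(1+mL)$. For $\sigma>0$, the law $\mathcal R_\sigma\eta\in\mathcal C$ is well defined and has marginals $\rho_j*g_{\sigma t_j}$. There is a continuous function $B_\sigma:\mathcal C\to\mathbb R$ such that
$$J(\mathcal R_\sigma\eta)\le B_\sigma(\eta)\le J(\eta)+\tfrac12\big(\Lambda\sigma^2-\mathcal L_\sigma(\eta)\big).\tag{6}$$

### 3.3 The scheme

Fix $\sigma_*>0$, $A\ge0$, nonnegative tolerances $\tau_\ell\to0$, and nonnegative integers $n_\ell\to\infty$. The noise levels at iteration $\ell$ are $\Sigma_\ell=\{2^{-i}\sigma_*:0\le i\le n_\ell\}$. The level $\sigma_*$ may be arbitrarily small, and $n_\ell$ may grow arbitrarily slowly.

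Start from any $\eta^0\in\mathcal C$ of finite energy, put $\bar\rho^0=\rho(\eta^0)$, and repeat the following steps.

1. **Objective.** In the *potential variant*, set $J_\ell=J$. In the *averaged variant*, set $J_\ell=J(\cdot\,;\bar\rho^\ell)$.

2. **Particle update.** Find $\eta^{\ell+1/2}\in\mathcal C$ with
$$\Delta_\ell:=J_\ell(\eta^\ell)-J_\ell(\eta^{\ell+1/2})\ge0,\qquad \operatorname{res}_{J_\ell}(\eta^{\ell+1/2})\le\tau_\ell+A\sqrt{\Delta_\ell}.\tag{7}$$

3. **FM update.** Keep the best of $\eta^{\ell+1/2}$ and the laws $\mathcal R_\sigma\eta^{\ell+1/2}$, $\sigma\in\Sigma_\ell$. More generally, take any $\eta^{\ell+1}\in\mathcal C$ with
$$J_\ell(\eta^{\ell+1})\le\min\Big\{J_\ell(\eta^{\ell+1/2}),\ \min_{\sigma\in\Sigma_\ell}J_\ell(\mathcal R_\sigma\eta^{\ell+1/2})+\tau_\ell\Big\}.\tag{8}$$

4. **Averaging.** In the averaged variant, set $\bar\rho^{\ell+1}=(1-\beta_\ell)\bar\rho^\ell+\beta_\ell\,\rho(\eta^{\ell+1})$. Here $\beta_\ell\in(0,1]$, $\beta_\ell\to0$ and $\sum_\ell\beta_\ell=\infty$.

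If $\tau_\ell>0$, condition (7) is reached after finitely many of the explicit steps of Section 3.1.

A single proximal step also satisfies (7). Indeed, let $\eta^{\ell+1/2}$ minimize $J_\ell+\mathsf W^2/(2\alpha)$ over $\mathcal C$, where $\mathsf W$ is the least root-mean-square displacement of the nodes from those of $\eta^\ell$. Comparison with $\eta^\ell$ gives $\mathsf W^2\le2\alpha\Delta_\ell$. A further displacement $\xi$ increases $\mathsf W$ by at most $C\|\xi\|$, so minimality gives $\operatorname{res}_{J_\ell}\le C\mathsf W/\alpha$.

The scheme differs from that of [1] in three ways. The FM step has noise and a safeguard. The congestion cost follows the particles during their update. In non-potential games, the nonlocal cost is evaluated at an averaged population.

## 4 Theory

We first characterize equilibria among stationary points and then deduce global convergence. The proofs, including those of Lemmas 3.1 and 3.2, are in Appendix A.

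### 4.1 Stationary points and equilibria

The first lemma shows that congestion rules out vacuum at a stationary point.

**Lemma 4.1.** Suppose that $f(0+)=-\infty$ and $\eta$ is stationary. Then each $\rho_j$ lies between two positive constants, $p_j$ is Lipschitz, and
$$\nabla p_j(X_j)=\mathbb E[w_{j+1}-w_j\mid X_j].\tag{9}$$

The second lemma is the core of the argument. It involves no costs.

**Lemma 4.2.** Let $\eta\in\mathcal C$ satisfy $\liminf_{\sigma\to0}\mathcal L_\sigma(\eta)/\sigma^2<\infty$. Suppose that $X_j$ has a density bounded below by a positive constant, for some $j\ge1$.

(i) There is $W\in BV(\mathbb T;\mathbb R^d)$ with $w_j=W(X_j)$ almost surely.

(ii) If $W=-\nabla u$ for a periodic Lipschitz function $u$, then $u(y)+|y|^2/(2h)$ is convex on $\mathbb R^d$.

Stationarity makes the last velocity a gradient. Lemma 4.2 then makes the last segment globally optimal, and this makes the preceding velocity a gradient. Iterating gives the following result.

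**Theorem 4.3.** Suppose that $f(0+)=-\infty$. For every stationary $\eta$, exactly one of the following holds.

(i) $\eta$ is an MFNE, and $\mathcal L_\sigma(\eta)\le\Lambda\sigma^2$ for all $\sigma>0$.

(ii) $\eta$ is not an MFNE, and $\mathcal L_\sigma(\eta)/\sigma^2\to\infty$ as $\sigma\to0$.

Moreover, each frozen energy has exactly one minimizer in $\mathcal C$, and a law $\eta\in\mathcal C$ is an MFNE if and only if it minimizes $J(\cdot\,;\rho(\eta))$.

By (6), in case (ii) the FM step strictly lowers the energy for every sufficiently small noise level. The theorem also shows that the residual and the FM losses, two quantities computed during training, together decide whether a law is an equilibrium.

### 4.2 Global convergence of the scheme

The next lemma extends the characterization to sequences on which both updates stall.

**Lemma 4.4.** Consider a potential game with $f(0+)=-\infty$. Let $\eta_n\to\eta$ be laws of finite energy in $\mathcal C$, with $\operatorname{res}_J(\eta_n)\to0$ and
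$$\limsup_n\big(J(\eta_n)-J(\mathcal R_\sigma\eta_n)\big)\le0\qquad\text{for each }\sigma=2^{-i}\sigma_*,\ i\ge0 .$$
Then $\eta$ is an MFNE, $J(\eta_n)\to J(\eta)$, and $\rho(\eta_n)\to\rho(\eta)$ in $L^1$.

**Theorem 4.5.** Assume (A1), (A2) and $f(0+)=-\infty$. For every $\mu$, every $m$ and every initialization of finite energy, the following hold.

(i) If the game is potential, every limit point of $(\eta^{\ell+1/2})$ in the potential variant is an MFNE. The marginal densities converge in $L^1$ along the corresponding subsequence.

(ii) If the game is monotone, it has a unique MFNE $\eta^*$. In the averaged variant, $\eta^\ell\to\eta^*$, and $\rho(\eta^\ell)\to\rho(\eta^*)$ in $L^1$.

The weights $c_j$ may be arbitrarily small. This lets us treat the continuous-time game of [1] without congestion, in which a random $H^1$ path $\gamma$ with $\gamma(0)\sim\mu$ has cost
$$\mathcal J(\gamma;\rho)=\mathbb E\Big[\int_0^1\Big(\tfrac12|\dot\gamma|^2+F[\rho(t)](\gamma(t))\Big)dt+G[\rho(1)](\gamma(1))\Big].$$

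**Corollary 4.6.** Let $F,G$ satisfy the bounds in (A2), and let both be potential or both be monotone. For $0<\varepsilon\le\frac12$, run the corresponding variant with
$$f=\log,\qquad c_j=\varepsilon h,\qquad V_j[\rho]=hF[\rho_j]+\mathbf 1_{j=m}G[\rho_m].$$
Let $X$ be distributed according to a limit point of $(\eta^{\ell+1/2})$, and let $\rho(t)$ be the law of $X(t)$. Then
$$\mathcal J(X;\rho)-\inf_\gamma\mathcal J(\gamma;\rho)\le C(d,L)\big(h+\varepsilon\log(1/\varepsilon)\big).$$

### 4.3 Sharpness

**Proposition 4.7.**

(i) Let $f$ satisfy (A1) with $f(0+)>-\infty$. For all $d$, $m$ and $c_j$, there are a continuous density $\mu$, smooth costs $V_j$ independent of $\rho$, and a stationary $\eta$ that is not an MFNE, such that $J(\mathcal R_\sigma\eta)>J(\eta)$ for every $\sigma>0$.

(ii) Let $f=\log$, $d=m=c_1=1$ and $V=0$. For some positive density $\mu$, there is a stationary $\eta$ that is not an MFNE and has $\mathcal L_0(\eta)=0$. Replacing $X_1$ by $X_1+\sigma Z$ and reducing, without regression, raises its energy for all small $\sigma>0$.

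The game in (i) is both potential and monotone, and the constant sequence $\eta^\ell=\eta$ is a run of the scheme. Thus, under (A1), **the scheme converges globally for all data if and only if $f(0+)=-\infty$.**

## 5 Discussion

For the games studied here, local descent and regression together can replace the global best response of fictitious play.

Several questions remain. First, the proof uses compactness and gives no rate. Since the $V_j$ are arbitrary, any complexity bound must account for the difficulty of nonconvex minimization. Second, the scheme acts on population distributions and compares energies. It tolerates the vanishing errors in (7) and (8), but we do not bound the number of samples or the network size needed to achieve them. Third, we do not know whether the safeguard can be dropped. Finally, extending Theorem 4.3 to $\mathbb R^d$, or to congestion in continuous time, would require new estimates near vacuum.

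## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

Let $\widetilde U=1+U-\min U$. By (A1), the functions $s|\widetilde U'(s)|$, $|P(s)|$ and $s^2f'(s)$ are at most $C\widetilde U(s)$. The first bound gives $\widetilde U(s/b)\le C\widetilde U(s)$ for $b\in[\frac12,2]$. Also $\sum_j\int\widetilde U(\rho_j)\le C(1+|J(\eta)|)$. Since the velocities are bounded, the bound on the residual follows from (4).

For $\|\xi\|\le1$, the map $\mathrm{id}+\xi_j$ is a diffeomorphism with Jacobian
$$b=1+\operatorname{div}\xi_j+O(\|\xi\|^2)\in[\tfrac12,2].$$
The displaced marginal has $\mathcal U=\int b\,U(\rho_j/b)\,dx$. The first two derivatives of $b\mapsto bU(s/b)$ are $-P(s/b)$ and $s^2f'(s/b)/b^3$, and both are bounded by $C\widetilde U(s)$. Taylor's formula gives the estimate for the congestion term.

The kinetic term is quadratic in $\xi$. By (2) and (A2), the change in $\mathcal V$ is $\sum_j\mathbb E[\nabla V_j[\rho](X_j)\cdot\xi_j(X_j)]+O(\|\xi\|^2)$. ∎

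### A.2 Proof of Lemma 3.2

The minimizer of (5) is $v(y,t)=\mathbb E[\dot Y(t)\mid Y(t)=y]=q_t(y)/r_t(y)$, where
$$r_t(y)=\mathbb E\,g_{\sigma t}(y-X(t)),\qquad q_t(y)=\mathbb E\big[\dot X(t)\,g_{\sigma t}(y-X(t))-\sigma^2t\,\nabla g_{\sigma t}(y-X(t))\big].$$
The chain rule gives $\partial_tr+\operatorname{div}(rv)=0$. Orthogonality of conditional expectation gives
$$\int_0^1\!\!\int|v|^2r_t\,dy\,dt=2K(\eta)+d\sigma^2-\mathcal L_\sigma(\eta).\tag{10}$$

For $t$ bounded away from zero, $v$ is bounded and uniformly Lipschitz in $y$. A solution of the continuity equation with such a velocity is transported by its flow [22, Proposition 8.1.8]. Hence the backward trajectories have law $r_t$ for $t\in(0,1]$. By (10), almost every trajectory has finite energy and so extends to $t=0$, where its law is $\mu$. Passing to the reduced polygon does not increase kinetic energy.

Write $\rho_j^\sigma=\rho_j*g_{\sigma t_j}$. The first inequality in (6) now holds with
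$$B_\sigma(\eta)=K(\eta)+\tfrac12\big(d\sigma^2-\mathcal L_\sigma(\eta)\big)+\sum_jc_j\,\mathcal U(\rho_j^\sigma)+\mathcal V(\rho^\sigma).$$
Jensen's inequality gives $\mathcal U(\rho_j^\sigma)\le\mathcal U(\rho_j)$. Since $Z$ is centered, (2) and (A2) give $\mathcal V(\rho^\sigma)-\mathcal V(\rho)\le mLd\sigma^2/2$. This proves the second inequality.

If $\eta_n\to\eta$, the corresponding $r_t$ and $q_t$ converge uniformly for each $t$ off the grid, and $r_t>0$. The inner integral in (10) is at most $\mathbb E|\dot Y(t)|^2$, which is uniformly bounded. Dominated convergence shows that $\mathcal L_\sigma$ is continuous. The densities $\rho_j^\sigma$ also converge uniformly, so $B_\sigma$ is continuous. ∎

### A.3 Proof of Lemma 4.1

Stationarity says that $\nabla P(\rho_j)=\rho_jb$ in distributions, where
$$c_jb(y)=\mathbb E[w_{j+1}-w_j\mid X_j=y]-\nabla V_j[\rho](y).$$
The field $b$ is bounded, so $P(\rho_j)\in W^{1,1}$.

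For $n\ge2$, let $f_n(s)=f(\min\{\max\{s,1/n\},n\})$. Since $P'(s)=sf'(s)>0$, we can write $f_n=\theta_n\circ P$ with $\theta_n$ Lipschitz and piecewise $C^1$. Moreover $\theta_n'(P(s))=1/s$ for $1/n<s<n$. The Sobolev chain rule gives
$$\nabla f_n(\rho_j)=b\,\mathbf 1_{\{1/n<\rho_j<n\}}.$$
Thus the functions $f_n(\rho_j)$ are Lipschitz, uniformly in $n$.

Both $\{\rho_j\le1\}$ and $\{\rho_j\ge1\}$ have positive measure, so each $f_n(\rho_j)$ takes the value $f(1)$. These functions are therefore uniformly bounded. Since $f(0+)=-\infty$ and $f(\infty)=\infty$, the density $\rho_j$ lies between two positive constants. For large $n$ we obtain $\nabla f(\rho_j)=b$, which is (9). ∎

### A.4 Proof of Lemma 4.2

Throughout, $\sigma\to0$ along a sequence on which $\mathcal L_\sigma(\eta)/\sigma^2$ is bounded. Fix $s_0\in(0,h)$. Let $\kappa_y$ be the conditional law of $w_j$ given $X_j=y$.

**Step 1: near collisions contribute to the loss.** Let $s\in(0,s_0)$ and $t=t_j-s$, so that $t\ge h-s_0>0$. Let $v$ minimize (5), and let $\varphi$ be the standard Gaussian density. A particle with $(X_j,w_j)=(y,w)$ incurs at time $t$ the loss
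$$\vartheta_s(y,w)=\int\big|w+\sigma z-v(y-sw+\sigma tz,t)\big|^2\varphi(z)\,dz.$$
Since $\rho_j$ is bounded below,
$$\int_0^{s_0}\!\!\iint\vartheta_s(y,w)\,\kappa_y(dw)\,dy\,ds\le C\sigma^2.\tag{11}$$

Consider a second particle $(y+b,w')$, and put $\Delta=w'-w$ and $a=b-s\Delta$. If the first particle has noise $z$ and the second has noise $z-a/(\sigma t)$, their noisy positions coincide. Their noisy velocities differ by $\Delta-a/t$. Whatever the value of $v$ at that position, it follows that
$$\vartheta_s(y,w)+\vartheta_s(y+b,w')\ge\frac12\Big|\Delta-\frac at\Big|^2\int\min\Big\{\varphi(z),\varphi\Big(z-\frac a{\sigma t}\Big)\Big\}dz.$$
For $|a|\le\sigma$, the last integral has a positive lower bound depending only on $h-s_0$. Therefore
$$|\Delta|^2\,\mathbf 1_{\{|b-s\Delta|\le\sigma\}}\le C\big(\vartheta_s(y,w)+\vartheta_s(y+b,w')+\sigma^2\big).$$

Let $E_i\subset\mathbb T$ be finitely many disjoint Borel sets whose translates $E_i+b_i$ are also disjoint. Integrating and using (11), we get
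$$\sum_i\int_{E_i}\!\iint|\Delta|^2\,T(b_i,\Delta)\,\kappa_y(dw)\,\kappa_{y+b_i}(dw')\,dy\le C_1\sigma^2,\tag{12}$$
where
$$T(b,\Delta)=\big|\{s\in(0,s_0):|b-s\Delta|\le\sigma\}\big|.$$
The constant $C_1$ does not depend on $\sigma$, on the sets, or on the shifts.

**Step 2: the velocity is a BV function of the position.** Take the single set $\mathbb T$ and $b=0$. Then (12) reads
$$\int\!\!\iint\min\{s_0|\Delta|^2/\sigma,\ |\Delta|\}\,\kappa_y(dw)\,\kappa_y(dw')\,dy\le C_1\sigma.$$
Fatou's lemma shows that $\Delta=0$ almost everywhere. Hence $\kappa_y=\delta_{W(y)}$ for a bounded function $W$.

Next take $b=\sigma e/2$ for a coordinate vector $e$. Then $T(b,\Delta)\ge\sigma/(2|\Delta|)$ whenever $|\Delta|\ge\sigma/(2s_0)$. By (12),
$$\int|W(y+\sigma e/2)-W(y)|\,dy\le\Big(2C_1+\frac1{2s_0}\Big)\sigma.$$
These difference quotients are bounded in $L^1$, so $W\in BV$. This proves (i).

**Step 3: directions of collision.** Suppose that $W=-\nabla u$. Then the matrix-valued measure $DW$ is symmetric. Write
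$$DW-s_0^{-1}I\,dy=M\,\nu,$$
where $\nu$ is a finite positive measure and $M$ is a bounded symmetric matrix field. We claim that
$$\omega:=\int\lambda_{\max}(M)_+\,d\nu=0.$$

Suppose that $\omega>0$, and fix $R>1$. For a unit vector $e$, put
$$\Pi_e=I-e\otimes e,\qquad\psi_e=e\cdot Me-R\,|\Pi_eMe|.$$
Because $M$ is symmetric, $\max_e\psi_e=\lambda_{\max}(M)$, with the maximum attained at an eigenvector. The function $\psi_e(y)$ is Lipschitz in $e$, uniformly in $y$. Hence there are finitely many unit vectors $e_i$ with $\int\max_i(\psi_{e_i})_+\,d\nu>\omega/2$.

Partition the set where this maximum is positive according to the maximizing index. Approximate the pieces from inside by compact sets, and then approximate their indicators by continuous functions. By regularity of $\nu$, we obtain continuous $\chi_i:\mathbb T\to[0,1]$, with disjoint compact supports $E_i$, such that
$$\sum_i\int\chi_i\,\psi_{e_i}\,d\nu>\omega/2.\tag{13}$$

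**Step 4: the resulting loss is too large.** Put $\delta=R\sigma/2$ and $b_i=\delta e_i$. For small $\sigma$, the sets $E_i+b_i$ are disjoint. Let
$$q_i(y)=\frac{W(y+\delta e_i)-W(y)}\delta.$$
The measure $(q_i-e_i/s_0)\,dy$ is the average over $r\in[0,1]$ of the translates of $Me_i\,\nu$ by $-r\delta e_i$. Use linearity for its component along $e_i$ and the triangle inequality for its transverse component. This gives
$$\int\chi_i\Big(e_i\cdot q_i-\frac1{s_0}-R|\Pi_{e_i}q_i|\Big)dy\ge\int_0^1\!\!\int\chi_i(y-r\delta e_i)\,\psi_{e_i}(y)\,d\nu(y)\,dr.$$
By (13) and continuity of the $\chi_i$, the sum of the right sides exceeds $\omega/2$ for small $\sigma$. Consequently
$$\sum_i\int_{G_i}e_i\cdot q_i\,dy\ge\frac\omega2,\qquad G_i:=\Big\{y\in E_i:\ e_i\cdot q_i>\frac1{s_0}+R|\Pi_{e_i}q_i|\Big\}.\tag{14}$$

Fix $y\in G_i$ and write $\lambda=e_i\cdot q_i(y)$. The interval $[(1-1/R)/\lambda,\ 1/\lambda]$ lies in $(0,s_0)$. For $s$ in this interval and $\Delta=\delta q_i(y)$,
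$$|b_i-s\Delta|\le\delta\big(|1-s\lambda|+s|\Pi_{e_i}q_i|\big)\le\frac{2\delta}R=\sigma.$$
Thus $T(b_i,\Delta)\ge1/(R\lambda)$, while $|\Delta|^2\ge\delta^2\lambda^2$. Combining (12) and (14) yields
$$C_1\sigma^2\ge\frac{\delta^2}R\cdot\frac\omega2=\frac{R\,\omega}8\,\sigma^2.$$
This is impossible for large $R$, since $C_1$ and $\omega$ do not depend on $R$. Hence $\omega=0$.

We have shown that $D^2u+s_0^{-1}I\ge0$ in distributions. Letting $s_0\uparrow h$ proves (ii). ∎

### A.5 Proof of Theorem 4.3

If $\eta$ is an MFNE, Lemma 2.2 and (6), applied to the frozen energy, give $\mathcal L_\sigma(\eta)\le\Lambda\sigma^2$.

Conversely, let $\eta$ be stationary with $\liminf_{\sigma\to0}\mathcal L_\sigma(\eta)/\sigma^2<\infty$. By Lemmas 4.1 and 4.2(i), each $w_j$ is a function of $X_j$. Define periodic Lipschitz functions by
$$u_m=p_m,\qquad u_j=p_j+Qu_{j+1},\qquad Qu(x)=\min_{y\in\mathbb R^d}\Big\{u(y)+\frac{|y-x|^2}{2h}\Big\}.$$
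By dynamic programming, $Qu_1(x)$ is the least cost of a path starting from $x$. Lift the paths to $\mathbb R^d$. We show by backward induction that, almost surely,
$$w_j=-\nabla u_j(X_j),\qquad Qu_j(X_{j-1})=\frac h2|w_j|^2+u_j(X_j).\tag{15}$$

For $j=m$, the first identity is (9). Suppose that it holds for some $j$. By Lemma 4.2(ii), the function $y\mapsto u_j(y)+|y-X_{j-1}|^2/(2h)$ is convex. Almost surely it is differentiable at $X_j$, with gradient $\nabla u_j(X_j)+w_j=0$. So $X_j$ is a global minimizer, which is the second identity.

If $j\ge2$, then $X_{j-1}$ has a density, so $Qu_j$ is almost surely differentiable there. At that point it is touched from above by $x\mapsto u_j(X_j)+|X_j-x|^2/(2h)$. Hence $w_j=-\nabla Qu_j(X_{j-1})$. Both $w_j$ and $w_{j-1}$ are now functions of $X_{j-1}$, and (9) gives
$$w_{j-1}=w_j-\nabla p_{j-1}(X_{j-1})=-\nabla u_{j-1}(X_{j-1}).$$
This completes the induction. Summing the second identities in (15) gives $I_\rho=Qu_1(X_0)$ almost surely. Thus $\eta$ is an MFNE, and the dichotomy follows.

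Suppose next that $\eta$ minimizes $J(\cdot\,;\rho(\eta))$. Reduction does not increase energy, so $\eta$ is stationary by Lemma 3.1. It satisfies $\mathcal L_\sigma\le\Lambda\sigma^2$ by (6), and is therefore an MFNE. The converse is Lemma 2.2.

Finally, a frozen energy has a minimizer by compactness, and its minimum is finite by Lemma 3.2. Strict convexity of $U$ makes the marginals of a minimizer unique. Every minimizer is an MFNE of the frozen game, so (15) determines its law backward from $X_m$. ∎

### A.6 Proof of Lemma 4.4

For $\sigma=2^{-i}\sigma_*$, lower semicontinuity of $J$, the hypothesis and Lemma 3.2 give
$$J(\eta)\le\liminf_nJ(\eta_n)\le\limsup_nJ(\eta_n)\le B_\sigma(\eta)\le J(\eta)+\tfrac12\big(\Lambda\sigma^2-\mathcal L_\sigma(\eta)\big).$$
Thus $J(\eta)<\infty$ and $\mathcal L_\sigma(\eta)\le\Lambda\sigma^2$. Letting $i\to\infty$ gives $J(\eta_n)\to J(\eta)$.

We next use a standard consequence of strict convexity (compare [23]). Writing $\rho^n=\rho(\eta_n)$,
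$$\eta_n\to\eta,\quad J(\eta_n)\to J(\eta)<\infty\quad\Longrightarrow\quad\rho_j^n\to\rho_j,\quad P(\rho_j^n)\to P(\rho_j)\quad\text{in }L^1.\tag{16}$$
Indeed, $K$ and $\mathcal V$ are continuous and each congestion term is lower semicontinuous, so $\mathcal U(\rho_j^n)\to\mathcal U(\rho_j)$ for each $j$. Lower semicontinuity along the midpoints then gives
$$\int\Big(\tfrac12U(\rho_j^n)+\tfrac12U(\rho_j)-U\big(\tfrac12(\rho_j^n+\rho_j)\big)\Big)dx\to0.$$
The integrand is nonnegative and strictly increases as $\rho_j^n(x)$ moves away from $\rho_j(x)$. Hence every subsequence has a further subsequence that converges almost everywhere. Scheffé's lemma gives $L^1$ convergence of $\rho_j^n$ and of $\widetilde U(\rho_j^n)$. Since $|P|\le C\widetilde U$, (16) follows.

We can now pass to the limit in (4), so $\eta$ is stationary. By Theorem 4.3, it is an MFNE. ∎

### A.7 Proof of Theorem 4.5

**Part (i).** The energy is nonincreasing and bounded below, so its decrease in each update tends to zero. By (7), $\operatorname{res}_J(\eta^{\ell+1/2})\to0$. Each fixed $\sigma=2^{-i}\sigma_*$ belongs to $\Sigma_\ell$ for large $\ell$, and then (8) gives
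$$J(\eta^{\ell+1/2})-J(\mathcal R_\sigma\eta^{\ell+1/2})\le J(\eta^{\ell+1/2})-J(\eta^{\ell+1})+\tau_\ell\to0.$$
Lemma 4.4 therefore applies to every convergent subsequence.

**Part (ii).** Let $\hat\eta^\ell$ be the minimizer of $J_\ell$, and put
$$E_\ell=J_\ell(\eta^\ell)-J_\ell(\hat\eta^\ell),\qquad D_\ell=J_\ell(\eta^\ell)-J_\ell(\eta^{\ell+1}).$$
Both quantities are nonnegative. By (A2), the increment $\delta V_\ell=V[\bar\rho^{\ell+1}]-V[\bar\rho^\ell]$ has $C^1$ norm at most $C\beta_\ell$. Hence
$$E_{\ell+1}\le E_\ell-D_\ell+C\beta_\ell.\tag{17}$$

*Step 1: the iterates track the frozen minimizers.* Suppose that $D_\ell\to0$ along a subsequence. Pass to any further subsequence on which $\bar\rho^\ell\to\bar\rho$ and $\eta^{\ell+1/2}\to\eta$. By (A2), replacing $J_\ell$ with $J(\cdot\,;\bar\rho)$ changes energies and residuals by $o(1)$, uniformly.

By (7) and (8), Lemma 4.4 applies to this frozen game. Together with Lemma 2.2, it gives $J(\eta^{\ell+1/2};\bar\rho)\to\min J(\cdot\,;\bar\rho)$. Since $\Delta_\ell\le D_\ell$, we conclude that $E_\ell\to0$ along the subsequence.

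It follows that for each $a>0$ there is $c>0$ such that $D_\ell\ge c$ for all large $\ell$ with $E_\ell\ge a$. By (17), $E_\ell$ eventually falls below $a$ and then stays below $a+o(1)$. Thus $E_\ell\to0$.

Write $\rho^\ell$ and $\hat\rho^\ell$ for the marginals of $\eta^\ell$ and $\hat\eta^\ell$. Along a subsequence with $\bar\rho^\ell\to\bar\rho$, both $\eta^\ell$ and $\hat\eta^\ell$ are minimizing sequences for $J(\cdot\,;\bar\rho)$, whose minimizer is unique. Compactness therefore gives
$$d_1(\rho^\ell,\hat\rho^\ell)\to0.\tag{18}$$

*Step 2: the gap of the average tends to zero.* Define $\bar\eta^0=\eta^0$ and $\bar\eta^{\ell+1}=(1-\beta_\ell)\bar\eta^\ell+\beta_\ell\eta^{\ell+1}$. Then $\bar\eta^\ell$ has marginals $\bar\rho^\ell$. Let $\Phi_\ell=J_\ell(\bar\eta^\ell)-J_\ell(\hat\eta^\ell)\ge0$. Convexity of $J_\ell$ gives
$$\begin{aligned}
\Phi_{\ell+1}&=J_\ell(\bar\eta^{\ell+1})-J_\ell(\hat\eta^{\ell+1})+\langle\delta V_\ell,\bar\rho^{\ell+1}-\hat\rho^{\ell+1}\rangle\\
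&\le(1-\beta_\ell)\Phi_\ell+\beta_\ell E_\ell+\langle\delta V_\ell,\bar\rho^{\ell+1}-\rho^{\ell+1}\rangle+\langle\delta V_\ell,\rho^{\ell+1}-\hat\rho^{\ell+1}\rangle.
\end{aligned}$$
The first pairing in the last line is nonpositive by monotonicity, because
$$\bar\rho^{\ell+1}-\rho^{\ell+1}=-\frac{1-\beta_\ell}{\beta_\ell}\big(\bar\rho^{\ell+1}-\bar\rho^\ell\big).$$
The second pairing is $o(\beta_\ell)$ by (18). So $\Phi_{\ell+1}\le(1-\beta_\ell)\Phi_\ell+o(\beta_\ell)$. Since $\sum_\ell\beta_\ell=\infty$, we obtain $\Phi_\ell\to0$.

*Step 3: the limit.* By lower semicontinuity, every limit point $\eta^*$ of $(\bar\eta^\ell)$ minimizes $J(\cdot\,;\rho(\eta^*))$. It is an MFNE by Theorem 4.3.

Suppose that $\eta\ne\eta'$ are two MFNEs, with marginals $\rho$ and $\rho'$. Uniqueness of frozen minimizers gives $J(\eta';\rho)>J(\eta;\rho)$ and $J(\eta;\rho')>J(\eta';\rho')$. Adding these inequalities gives $\langle V[\rho]-V[\rho'],\rho-\rho'\rangle<0$, which contradicts monotonicity.

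Hence the MFNE is unique and $\bar\eta^\ell\to\eta^*$. Since $E_\ell\to0$, the laws $\eta^\ell$ form a minimizing sequence for $J(\cdot\,;\rho(\eta^*))$. They converge to $\eta^*$, and (16) gives $L^1$ convergence of their marginals. ∎

### A.8 Proof of Corollary 4.6

By Theorem 4.5 and Lemma 2.2, the law $\eta$ of $X$ minimizes its frozen energy. Standing still costs at most $2L$, so it suffices to consider competitors $\gamma$ with kinetic energy $K(\gamma)\le4L$.

Compare $\eta$ with the law of the reduced polygon through the points $\gamma(t_j)+\sqrt\varepsilon\,t_jZ$. Its kinetic energy is at most $K(\gamma)+d\varepsilon/2$, and the noise raises the sum of the $V_j$ terms by at most $Ld\varepsilon$. Its $j$-th marginal density $\rho'_j$ is at most $(1+1/(\sqrt\varepsilon\,t_j))^d$. Therefore
$$\varepsilon h\sum_j\int\rho_j'\log\rho_j'\le\varepsilon d\int_0^1\log\frac2{\sqrt\varepsilon\,t}\,dt\le C\varepsilon\log\frac1\varepsilon.$$
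Since $\int\rho_j\log\rho_j\ge0$, minimality of $\eta$ gives
$$K(\eta)+\sum_j\mathbb E\,V_j[\rho](X_j)\le K(\gamma)+\sum_j\mathbb E\,V_j[\rho](\gamma(t_j))+C\varepsilon\log\frac1\varepsilon.$$
In particular, $K(\eta)\le C(d,L)$.

By (A2) and the Cauchy–Schwarz inequality, replacing the Riemann sum of $F$ along $\gamma$ by its time integral changes the expected cost by at most $Lh\big(\sqrt{2K(\eta)}+\sqrt{2K(\gamma)}\big)$. The same estimate applies with $X$ in place of $\gamma$, and the claim follows. ∎

### A.9 Proof of Proposition 4.7

**Part (i).** Write $|x|$ for the distance from $x$ to $0$ in $\mathbb T$. Take a nonzero smooth function $\theta\ge0$ supported in $\{|x|\le1/16\}$. Set $\mu=f^{-1}(f(0)+a\theta)$, with $a>0$ chosen so that $\mu$ has mass one. Then $f(\mu)$ is smooth.

For a large constant $M\ge1$, choose a smooth function $\psi\ge-1$ such that:

- $\psi=0$ on $\{|x|\le1/16\}$, and $\psi\ge0$ on $\{|x|\le3/8\}$;
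- $\psi\ge M$ on the shell $S=\{1/8\le|x|\le1/4\}$;
- $\psi(x_*)=-1$ at $x_*=(1/2,0,\dots,0)$.

Put $V_j=\psi-c_jf(\mu)$, and let $\eta$ be the law under which every player stands still. Then $p_j=\psi$ and every player pays $0$. Moving to $x_*$ in the first step and staying there costs at most $\frac m2(9/16)^2-m<0$. So $\eta$ is not an MFNE.

By (3), every path law $\eta'$ satisfies
$$J(\eta')-J(\eta)\ge\sum_j\int\psi\,d\rho_j'.\tag{19}$$
The right side is nonnegative for $\eta'=\eta_\xi$ with $\xi$ small, so $\eta$ is stationary.

Let $x\in\operatorname{supp}\mu$. The shell $S$ contains a ball of radius $1/32$ lying within distance $3/16$ of $x$. The set $\{\psi<0\}$ is at distance at least $5/16$ from $x$. Comparing Gaussian tails gives $s_1>0$, independent of $x$ and $M$, such that $\psi*g_s(x)>0$ for $0<s\le s_1$. For $s\ge s_1$, the kernel $g_s$ has a uniform positive lower bound, so the same inequality holds once $M$ is large. Now (19) and Lemma 3.2 give $J(\mathcal R_\sigma\eta)>J(\eta)$ for every $\sigma>0$.

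**Part (ii).** We adapt the reflection example of [18, Section 4.2]. Divide the circle into four equal intervals, and let $r(y)$ be the signed displacement of $y$ from the center of its interval. Let $\mu$ be proportional to $e^{-r^2}$. Take $X_1\sim\mu$ and $w_1=2r(X_1)$. Then $X_0$ is the reflection of $X_1$ in its interval, so $X_0\sim\mu$.

The cost $p_1=\log\mu$ is Lipschitz and satisfies $p_1'(X_1)=-w_1$, so this law $\eta$ is stationary. For $t\ne1/2$, the position $X(t)$ determines the path almost surely, so $\mathcal L_0(\eta)=0$. Since $p_1(X_0)=p_1(X_1)$, standing still is strictly cheaper almost surely. Thus $\eta$ is not an MFNE.

Finally, replace $X_1$ by $X_1+\sigma Z$ and reduce the path. Since $|w_1|\le1/4$, the kinetic energy rises by $\sigma^2/2-o(\sigma^2)$. Convexity and the heat equation give
$$\mathcal U(\mu*g_\sigma)-\mathcal U(\mu)\ge\int p_1\,(\mu*g_\sigma-\mu)\,dx\ge-\frac{\sigma^2}2\|p_1'\|_{\infty}\|\mu'\|_{L^1}\ge-\frac{\sigma^2}{32}.$$
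The total change in energy is therefore positive for all small $\sigma>0$. ∎
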